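\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\ehull}{e-hull}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\kl}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\eqdef}{\triangleq}
\newcommand{\stoch}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
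\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}

\title{An Elementary Proof of the Dimensional Criterion for\\
Exponential Families of Lumpable Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe and Wolfer showed that a linearly constrained family of stochastic
matrices is exponential exactly when it has the dimension of its exponential
hull, and turned this into a rank test for lumpable families. We give a short,
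self-contained proof of both results. It rests on Gibbs' inequality and two
derivatives of the logarithm, and needs no theory of submanifolds. Their
combinatorial criteria and monotonicity theorem then follow by counting linear
equations.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Exponential families (e-families) are the models in which likelihood inference
takes its simplest form. \citet{nagaoka2005} extended the notion to irreducible
stochastic matrices on a fixed graph, where it again leads to Pythagorean
identities and efficient estimators \citep{hayashi2016}. It is thus natural to
ask which classes of Markov chains are exponential. Reversible chains are
\citep{wolfer2021}. Lumpable chains, which remain Markovian when prescribed
groups of states are merged \citep{kemeny1983}, in general are not
\citep{wolfer2024}: the answer depends on the graph and on the grouping.

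\citet{watanabe2026} settled the lumpable case. Their main result comes in a
general form (their Theorem~4.2), which compares the dimension of a linearly
constrained family with that of its exponential hull, and in a form specific to
lumpability (their Theorem~4.3), made effective by an explicit basis (their
Proposition~4.2). Their proof, the only one we know of, shows that the family is
an open and closed submanifold of its hull. It then identifies the hull through
a limiting argument and a separate construction of the basis vectors from
logarithms of specially chosen matrices. The dimension of the family is taken
from the foliation theorem of \citet{wolfer2024}.

\subsection*{Major contributions}

We reprove these three statements in full and assume none of the intermediate
results of either paper.

\begin{itemize}
\item[$\diamond$] \textbf{One linear functional replaces the topological
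argument.} If $Q$ lies in the hull but not in the family, let $P$ be its maximum
likelihood fit in the family. The difference of their edge measures annihilates
the directions tangent to the family at $P$, yet is positive on $\log(Q/P)$. So
the hull has an extra dimension (Theorem~\ref{theorem:general}). We use neither
the inverse function theorem nor any regularity of the Perron--Frobenius
eigenpair.

\item[$\diamond$] \textbf{Two moves determine the hull.} Rescaling a block and
shifting mass between two edges already generate every direction
(Lemma~\ref{lemma:span}). This replaces both the limiting argument and the basis
construction. A parameter count then yields the lumpable criterion
(Theorem~\ref{theorem:lumpable}).

\item[$\diamond$] \textbf{The other criteria become corollaries.}
Section~\ref{section:monotonicity}, which the main proof does not use, derives
monotonicity and the combinatorial criteria from a single formula.
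\end{itemize}

Our tools have precedents. Pairing a difference of measures with a
log-likelihood ratio is the classical route to uniqueness in log-linear models;
see \citet{birch1963} and \citet{csiszar1975} for that theory, and
\citet{csiszar1987} and \citet{hayashi2016} for Markov chains.
\citet{nagaoka2017} and \citet{ohara2017} differentiate the logarithm twice to
classify the families of distributions that are both linear and exponential.
Working in the cone of unnormalized lumpable matrices is an idea we keep from
\citet{watanabe2026}.

\section{Preliminaries}
\label{section:preliminaries}

\subsection{Notation}

Fix a finite strongly connected digraph $(\calY,\calE)$ with
$\calE\neq\emptyset$. Elements of $\calF\eqdef\bbR^{\calE}$ are viewed as
matrices vanishing off $\calE$. Let $\calF^+$ consist of those that are positive
on $\calE$, and $\calW\subset\calF^+$ of those that also have unit row sums.
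Quotients and logarithms are taken edge by edge,
$\ip{F}{G}\eqdef\sum_{e\in\calE}F(e)G(e)$, and $\one_e$, $\one_E$ are the
indicators of an edge and of a set of edges.

We use the Perron--Frobenius theorem \citep[Chapter~1]{seneta2006} in this form:
each $F\in\calF^+$ has a positive right eigenvector $v$, unique up to scale, and
its eigenvalue $\rho$ is positive; the same holds on the left. In particular,
each $P\in\calW$ has a positive stationary distribution $\pi_P$. Its \emph{edge
measure} is $\mu_P(y,y')\eqdef\pi_P(y)P(y,y')$. Gibbs' inequality, applied to
each row, gives
\begin{equation}
\label{eq:gibbs}
\kl{P}{Q}\eqdef\ip{\mu_P}{\log(P/Q)}>0
\qquad\text{for distinct }P,Q\in\calW.
\end{equation}

\subsection{Lumpability}

Let $\kappa\colon\calY\to\calX$ be surjective, and put
$\calS_x\eqdef\kappa^{-1}(x)$ and
$\calD\eqdef\set{(\kappa(y),\kappa(y'))\colon(y,y')\in\calE}$. The digraph
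$(\calX,\calD)$ is strongly connected. We identify $b=(x,x')\in\calD$ with the
\emph{block} $\calE\cap(\calS_x\times\calS_{x'})$, and call its rows
$\calE\cap(\set{y}\times\calS_{x'})$, $y\in\calS_x$, its \emph{cells}.

A function $F\in\calF$ is \emph{lumpable} if, for every block $b$, it has the
same sum $F^\flat(b)$ over all cells of $b$. For stochastic matrices this is the
condition of \citet{kemeny1983}. We write $\calF^+_\kappa$ and $\calW_\kappa$
for the sets of lumpable elements of $\calF^+$ and $\calW$. Whenever we discuss
a lumpable family we assume $\calW_\kappa\neq\emptyset$, so that no cell is
empty.

\subsection{Exponential families of stochastic matrices}

For $f\in\bbR^{\calY}$, define $\nabla f\in\calF$ by
$\nabla f(y,y')\eqdef f(y')-f(y)$, and let
\[
\calN\eqdef\set{\nabla f+c\colon f\in\bbR^{\calY},\ c\in\bbR}.
\]
The two marginals of an edge measure agree, so
\begin{equation}
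\label{eq:stationarity}
\ip{\mu_P}{\nabla f+c}=c\qquad\text{for every }P\in\calW.
\end{equation}
Thus $\nabla f+c=0$ exactly when $c=0$ and $f$ is constant, and
$\dim\calN=\abs{\calY}$.

For $F\in\calF^+$, the matrix with entries $F(y,y')\exp(f(y')-f(y)+c)$ is
stochastic exactly when $\exp f$ is a right eigenvector of $F$ with eigenvalue
$\exp(-c)$. Hence
\[
\stoch(F)(y,y')\eqdef\frac{F(y,y')\,v(y')}{\rho\,v(y)}
\]
is the only element of $\calW$ whose logarithm lies in $\log F+\calN$. That is,
$\ell(P)\eqdef\log P+\calN$ defines a bijection
$\ell\colon\calW\to\calF/\calN$ with inverse $\stoch\circ\exp$.

\begin{definition}[\citealp{nagaoka2005,wolfer2021}]
A nonempty set $\calV\subset\calW$ is an \emph{e-family} of dimension $d$ if
$\ell(\calV)$ is an affine subspace of dimension $d$. The \emph{exponential
hull} of any nonempty $\calV\subset\calW$ is the e-family
$\ehull(\calV)\eqdef\ell^{-1}(\aff\ell(\calV))$.
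\end{definition}

For $\calC\subset\calF^+$, put
$\calZ(\calC)\eqdef\spann\set{\log(F'/F)\colon F,F'\in\calC}$. The direction
space of $\aff\ell(\calV)$ is $(\calZ(\calV)+\calN)/\calN$, and so
\begin{equation}
\label{eq:hull-dimension}
\dim\ehull(\calV)=\dim(\calZ(\calV)+\calN)-\abs{\calY}.
\end{equation}
Finally, suppose that $F+tH\in\calC$ for all $t$ near $0$. The curve
$t\mapsto\log((F+tH)/F)$ then stays in the linear space $\calZ(\calC)$, as do
its first two derivatives at $0$:
\begin{equation}
\label{eq:derivatives}
H/F\in\calZ(\calC),\qquad (H/F)^2\in\calZ(\calC),
\end{equation}
where the square is also taken edge by edge.

\section{The lumpable cone}
\label{section:cone}

Call an edge \emph{solitary} if it is alone in its cell. Let $\calR$ be the set
of edges that are not solitary, and $\calU$ the set of blocks containing a
solitary edge. Define
\begin{align*}
\calG_\kappa&\eqdef\set{\log F\colon F\in\calF^+_\kappa},\\
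\calA&\eqdef\set{G\in\calF\colon\text{within each block, $G$ is constant on the
solitary edges}}.
\end{align*}
An element of $\calA$ is freely specified by one value for each block in $\calU$
and one for each edge in $\calR$. Consequently, if $E_b$ is any subset of $b$
containing its solitary edges, then
\begin{equation}
\label{eq:basis}
\set{\one_{E_b}\colon b\in\calU}\cup\set{\one_e\colon e\in\calR}
\end{equation}
is a basis of $\calA$. Taking for $E_b$ one edge from each cell of $b$ gives the
system of \citet[Proposition~4.2]{watanabe2026}.

\begin{lemma}
\label{lemma:span}
$\calZ(\calF^+_\kappa)=\spann\calG_\kappa=\aff\calG_\kappa=\calA$. In
particular, this space has basis \eqref{eq:basis} and dimension
$\abs{\calU}+\abs{\calR}$.
\end{lemma}

\begin{proof}
A lumpable $F$ equals $F^\flat(b)$ on every solitary edge of $b$, so
$\calZ(\calF^+_\kappa)\subset\spann\calG_\kappa\subset\calA$.

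Now fix $F\in\calF^+_\kappa$. Doubling $F$ on a block $b$ keeps it lumpable, so
$\one_b\in\calZ(\calF^+_\kappa)$. Shifting a little mass between two edges
$e\neq e'$ of one cell also keeps it in $\calF^+_\kappa$. By
\eqref{eq:derivatives} with $H=\one_e-\one_{e'}$, the space
$\calZ(\calF^+_\kappa)$ contains
\[
\frac{\one_e}{F(e)}-\frac{\one_{e'}}{F(e')}
\qquad\text{and}\qquad
\frac{\one_e}{F(e)^2}+\frac{\one_{e'}}{F(e')^2}.
\]
The first plus $F(e')$ times the second is a positive multiple of $\one_e$. So
$\calZ(\calF^+_\kappa)$ contains the basis \eqref{eq:basis} with $E_b=b$, and
equals $\calA$. Lastly,
$\aff\calG_\kappa=\log F+\calZ(\calF^+_\kappa)=\calA$.
\end{proof}

To return to stochastic matrices we lift an eigenvector, following
\citet{barr1977} and \citet[Proposition~3.1]{watanabe2026}.

\begin{lemma}
\label{lemma:normalization}
$\calZ(\calW_\kappa)+\calN=\calA+\calN$.
\end{lemma}

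\begin{proof}
Let $F\in\calF^+_\kappa$, and take $u>0$ with $F^\flat u=\rho u$. Summing cell
by cell gives $F(u\circ\kappa)=(F^\flat u)\circ\kappa=\rho\,(u\circ\kappa)$.
Thus $\stoch$ multiplies each block of $F$ by a constant, and
$\stoch(F)\in\calW_\kappa$. It follows that $\log\calF^+_\kappa$ and
$\log\calW_\kappa$ have the same image in $\calF/\calN$. Now apply
Lemma~\ref{lemma:span}.
\end{proof}

\section{Characterization of e-families by dimension}
\label{section:characterization}

\subsection{Linearly constrained families}

\begin{theorem}[General criterion; {\citealp[Theorem~4.2]{watanabe2026}}]
\label{theorem:general}
Let $\calV=\calW\cap\calL$ be nonempty, where $\calL$ is an affine subspace of
$\calF$. Then $\dim\calV\leq\dim\ehull(\calV)$, with equality if and only if
$\calV$ is an e-family.
\end{theorem}

\begin{proof}
We may include the unit row sum conditions among the equations of $\calL$. Then
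$\calV=\calL\cap\calF^+$ is open in $\calL$. The direction space $\calT$ of
$\calL$ has dimension $\dim\calV$, and its elements have zero row sums. For
$P\in\calV$, put
\[
\calM_P\eqdef\set{H/P\colon H\in\calT}+\calN,
\qquad
\calM\eqdef\calZ(\calV)+\calN.
\]

\emph{The inequality.} By \eqref{eq:derivatives}, $\calM_P\subset\calM$. The sum
defining $\calM_P$ is direct. Indeed, if $H/P=\nabla f+c$, then multiplying
entrywise by $P$ and summing each row gives $0=Pf-f+c$. Averaging against
$\pi_P$ shows $c=0$. Then $Pf=f$, so no edge leaves the set where $f$ is
maximal. Hence $f$ is constant and $H=0$. Therefore
$\dim\calM_P=\dim\calV+\abs{\calY}$, and by \eqref{eq:hull-dimension},
\begin{equation}
\label{eq:gap}
\dim\ehull(\calV)-\dim\calV=\dim\calM-\dim\calM_P\geq0
\qquad\text{for every }P\in\calV.
\end{equation}

\emph{If $\calV$ is not an e-family, the inequality is strict.} Pick
$Q\in\ehull(\calV)\setminus\calV$. The likelihood
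$P\mapsto\prod_{e\in\calE}P(e)^{\mu_Q(e)}$ is continuous on the compact set of
nonnegative elements of $\calL$, and is positive exactly on $\calV$. So it
attains its maximum at some $P\in\calV$. Differentiating its logarithm there
gives
\begin{equation}
\label{eq:score}
\ip{\mu_Q}{H/P}=0\qquad\text{for all }H\in\calT.
\end{equation}
Also $\ip{\mu_P}{H/P}=\sum_y\pi_P(y)\sum_{y'}H(y,y')=0$. Together with
\eqref{eq:stationarity}, this shows that $\mu_Q-\mu_P$ is orthogonal to
$\calM_P$. On the other hand, $\log(Q/P)\in\calM$ because $Q\in\ehull(\calV)$,
and \eqref{eq:gibbs} gives
\[
\ip{\mu_Q-\mu_P}{\log(Q/P)}=\kl{Q}{P}+\kl{P}{Q}>0.
\]
Hence $\calM_P\neq\calM$, and \eqref{eq:gap} is strict.

\emph{If $\calV$ is an e-family, equality holds.} In this case the smooth map
$P\mapsto\log P+\calN$ sends the open subset $\calV$ of $\calL$ onto an affine
space of dimension $\dim\ehull(\calV)$. A smooth map into a space of higher
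dimension has an image of measure zero, so $\dim\ehull(\calV)\leq\dim\calV$.
\end{proof}

\subsection{The lumpable family}

\begin{theorem}[Lumpable criterion; {\citealp[Theorem~4.3]{watanabe2026}}]
\label{theorem:lumpable}
The family $\calW_\kappa$ is an e-family if and only if\,\footnote{Watanabe and
Wolfer write $\oplus$ for this sum of subspaces, which is not direct.}
\[
\dim(\spann\calG_\kappa+\calN)
=\abs{\calE}+\abs{\calY}+\abs{\calD}-\abs{\calX}
-\sum_{(x,x')\in\calD}\abs{\calS_x}.
\]
\end{theorem}

\begin{proof}
The family $\calW_\kappa$ is the positive part of the affine space of lumpable
functions with unit row sums. To specify such a function $F$, choose
$F^\flat\in\bbR^{\calD}$ with unit row sums, then fill each cell subject to one
equation, which prescribes its sum. There are
$\sum_{(x,x')\in\calD}\abs{\calS_x}$ cells, so
\begin{equation}
\label{eq:lumpable-dimension}
\dim\calW_\kappa=\bigl(\abs{\calD}-\abs{\calX}\bigr)
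+\Bigl(\abs{\calE}-\sum_{(x,x')\in\calD}\abs{\calS_x}\Bigr).
\end{equation}
By \eqref{eq:hull-dimension} and Lemmas~\ref{lemma:span}
and~\ref{lemma:normalization},
$\dim\ehull(\calW_\kappa)=\dim(\spann\calG_\kappa+\calN)-\abs{\calY}$.
Theorem~\ref{theorem:general} concludes the proof.
\end{proof}

The left side of the criterion is the rank of the vectors \eqref{eq:basis}
together with the constant $1$ and the gradients of the indicators of the
states. Gaussian elimination computes it in polynomial time.

\begin{remark}
For $\calV=\calW_\kappa$, even compactness can be avoided. With $\mu=\mu_Q$,
$x=\kappa(y)$ and $x'=\kappa(y')$, set
\[
P(y,y')=\frac{\mu(\calS_x\times\calS_{x'})}{\mu(\calS_x\times\calY)}\cdot
\frac{\mu(y,y')}{\mu(\set{y}\times\calS_{x'})}.
\]
Then $P\in\calW_\kappa$, and \eqref{eq:score} holds because
$\ip{\mu}{H/P}=\sum_x\mu(\calS_x\times\calY)\sum_{x'}H^\flat(x,x')=0$.
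\end{remark}

\section{Monotonicity and combinatorial criteria}
\label{section:monotonicity}

\citet{watanabe2026} prove the two corollaries below by separate arguments about
geodesics. We obtain them from the gap
\[
\Delta\eqdef\dim\ehull(\calW_\kappa)-\dim\calW_\kappa\geq0,
\]
which vanishes exactly when $\calW_\kappa$ is an e-family.

A block $b=(x,x')$ with $n_b$ solitary edges contributes
$q_b\eqdef\max(n_b-1,0)$ equations to the definition of $\calA$. Put
$r_b\eqdef\abs{\calS_x}-1-q_b\geq0$. Then $r_b>0$ exactly when $b$ has at least
two cells and one of them has at least two edges. Watanabe and Wolfer call such
a block \emph{multi-row merging}.

\begin{proposition}[Gap formula]
\label{proposition:gap}
Let $\Phi\eqdef\set{f\in\bbR^{\calY}\colon\nabla f\in\calA}$. Then
\[
\Delta=\abs{\calX}+\sum_{b\in\calD}r_b-\dim\Phi.
\]
\end{proposition}

\begin{proof}
Since $\calA$ contains the constants, $(f,c)\mapsto\nabla f+c$ maps
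$\Phi\times\bbR$ onto $\calA\cap\calN$, with a one-dimensional kernel. By
\eqref{eq:hull-dimension} and Lemma~\ref{lemma:normalization},
\[
\dim\ehull(\calW_\kappa)=\dim\calA-\dim(\calA\cap\calN)
=\abs{\calE}-\sum_b q_b-\dim\Phi.
\]
Subtract \eqref{eq:lumpable-dimension}, which reads
$\dim\calW_\kappa=\abs{\calE}-\abs{\calX}-\sum_b(q_b+r_b)$.
\end{proof}

\begin{corollary}[Sufficient conditions;
{\citealp[Corollary~4.1 and Proposition~4.1]{watanabe2026}}]
The family $\calW_\kappa$ is an e-family in each of the following cases.
\begin{enumerate}
\item[(i)] No block is multi-row merging.
\item[(ii)] The diagonal blocks $(x,x)$ contain only loops, and the remaining
elements of $\calD$ form a directed cycle through $\calX$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), every $r_b$ vanishes and $\Phi$ contains all functions of the form
$u\circ\kappa$, so $\Delta\leq0$. In case (ii), a diagonal block has $r_b=0$ and
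imposes no condition on $f$. Exactly one other block leaves each $x$, so the
off-diagonal blocks impose at most $\abs{\calY}-\abs{\calX}-\sum_b r_b$
equations on $f$. Again $\Delta\leq0$.
\end{proof}

\begin{corollary}[Monotonicity and redundant blocks;
{\citealp[Theorems~5.1 and~4.1]{watanabe2026}}]
Let $\calE\subset\calE'$ be strongly connected edge sets on $\calY$ with
nonempty lumpable families, and mark the objects attached to $\calE'$ with a
prime. If $\calW'_\kappa$ is an e-family, then so is $\calW_\kappa$, and no
block in $\calD'\setminus\calD$ is multi-row merging.
\end{corollary}

\begin{proof}
For $b\in\calD$, each cell of $b$ in $\calE$ is a nonempty subset of the
corresponding cell in $\calE'$. So an edge of $b$ that is solitary in $\calE'$
belongs to $\calE$ and is solitary there. A function in $\Phi'$ therefore lies
in $\Phi$ once it satisfies $q_b-q'_b=r'_b-r_b$ further equations for each
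$b\in\calD$. Thus $\dim\Phi\geq\dim\Phi'-\sum_{b\in\calD}(r'_b-r_b)$, and
Proposition~\ref{proposition:gap} gives
\[
\Delta'\geq\Delta+\sum_{b\in\calD'\setminus\calD}r'_b.
\]
If $\Delta'=0$, every term on the right vanishes.
\end{proof}

In particular, a lumpable family is not exponential if some multi-row merging
block can be deleted without destroying strong connectivity. The smaller family
is then nonempty, as one sees by deleting that block from a lumpable matrix and
renormalizing the rows.

\begin{thebibliography}{99}

\bibitem[Barr and Thomas(1977)]{barr1977}
D.~R. Barr and M.~U. Thomas.
An eigenvector condition for Markov chain lumpability.
\emph{Operations Research}, 25(6):1028--1031, 1977.

\bibitem[Birch(1963)]{birch1963}
M.~W. Birch.
Maximum likelihood in three-way contingency tables.
\emph{Journal of the Royal Statistical Society, Series B}, 25(1):220--233, 1963.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
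I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{The Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Csisz\'ar et~al.(1987)]{csiszar1987}
I.~Csisz\'ar, T.~M. Cover, and B.-S. Choi.
Conditional limit theorems under Markov conditioning.
\emph{IEEE Transactions on Information Theory}, 33(6):788--801, 1987.

\bibitem[Hayashi and Watanabe(2016)]{hayashi2016}
M.~Hayashi and S.~Watanabe.
Information geometry approach to parameter estimation in Markov chains.
\emph{The Annals of Statistics}, 44(4):1495--1535, 2016.

\bibitem[Kemeny and Snell(1983)]{kemeny1983}
J.~G. Kemeny and J.~L. Snell.
\emph{Finite Markov Chains}. Springer, 1983.

\bibitem[Nagaoka(2005)]{nagaoka2005}
H.~Nagaoka.
The exponential family of Markov chains and its information geometry.
In \emph{Proceedings of the 28th Symposium on Information Theory and Its
Applications}, 2005. arXiv:1701.06119.

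\bibitem[Nagaoka(2017)]{nagaoka2017}
H.~Nagaoka.
Information-geometrical characterization of statistical models which are
statistically equivalent to probability simplexes.
arXiv:1701.07736, 2017.

\bibitem[Ohara and Ishi(2017)]{ohara2017}
A.~Ohara and H.~Ishi.
Doubly autoparallel structure on the probability simplex.
arXiv:1711.11456, 2017.

\bibitem[Seneta(2006)]{seneta2006}
E.~Seneta.
\emph{Non-negative Matrices and Markov Chains}. Springer, 2006.

\bibitem[Watanabe and Wolfer(2026)]{watanabe2026}
S.~Watanabe and G.~Wolfer.
Characterization of exponential families of lumpable stochastic matrices.
\emph{Information Geometry}, 2026. arXiv:2412.08400, first posted December 2024.
Statement numbers refer to the arXiv version dated November 2025.

\bibitem[Wolfer and Watanabe(2021)]{wolfer2021}
G.~Wolfer and S.~Watanabe.
Information geometry of reversible Markov chains.
\emph{Information Geometry}, 4:393--433, 2021.

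\bibitem[Wolfer and Watanabe(2024)]{wolfer2024}
G.~Wolfer and S.~Watanabe.
Geometric aspects of data-processing of Markov chains.
\emph{Transactions of Mathematics and Its Applications}, 8(1), 2024.
arXiv:2203.04575.

\end{thebibliography}

\end{document}
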